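# OPTIMAL POINTWISE AND WEIGHTED $L_p$ APPROXIMATIONS TO THE UNIFORM EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

The weighted approximations of Mason and van Zwet (1987) and Mason (2001) control the distance between the uniform empirical process $\alpha_n$ and a Brownian bridge $B$ through a supremum. We determine, up to universal constants, how small the function $t\mapsto E|\alpha_n(t)-B(t)|$ can be made on $[1/n,1-1/n]$ by any joint construction. The answer is a counting rule on the dyadic tree. It gives the exact order of the best approximation in $p$th mean in $L_p(r)$, $1\le p<\infty$, for every finite measure $r$ on that interval. In probability, the logarithm of Komlós, Major and Tusnády disappears from the pointwise error. One can make $\sqrt n|\alpha_n(t)-B(t)|$ tight uniformly in $n$ and $t$, with a tail bound of the optimal order $1/(x\sqrt{\log x})$. Likewise, i.i.d. sums with mean zero, variance one and $EX^2\log(1+|X|)<\infty$ can be constructed with a Wiener process so that $S_n-W(n)=O_p(1)$. We give applications to Winsorized sums and to the central limit theorem for the empirical distribution function.

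AMS subject classifications: 60F17, 60F99, 62G30.
Keywords and phrases: KMT, weighted approximation, optimal coupling, Strahler number, Winsorized sums.

## 1 Introduction and statements of main results

For $n\ge2$ let $U_1,\dots,U_n$ be independent uniform $(0,1)$ random variables with empirical distribution function $G_n$, and put $\alpha_n(t)=\sqrt n\{G_n(t)-t\}$. By a *coupling* we mean a probability space carrying $U_1,\dots,U_n$ and a Brownian bridge $B$. Its *error* is

$$(1)\qquad D_n(t)=\sqrt n\{\alpha_n(t)-B(t)\},\quad 0\le t\le1.$$

Komlós, Major and Tusnády [KMT] (1975) found couplings with $\sup_t|D_n(t)|=O_p(\log n)$, an order that cannot be improved. Mason and van Zwet (1987) localized their inequality as follows.

**Theorem 1.1 (Mason and van Zwet)** *There are positive constants $a,b,c$, and for each $n$ a coupling, such that for $1\le d\le n$ and $x\ge0$*

$$(2)\qquad P\Big\{\sup_{0\le t\le d/n}|D_n(t)|\ge a\log d+x\Big\}\le b\exp(-cx),$$

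*and the same bound holds on $[1-d/n,1]$.*

Consequently, for $0\le\nu<1/2$,

$$(3)\qquad \sup_{1/n\le t\le1-1/n}\frac{|D_n(t)|}{(nt(1-t))^{1/2-\nu}}=O_p(1).$$

The range $\nu<1/4$ is due to M. Csörgő, S. Csörgő, Horváth and Mason (1986); see M. Csörgő and Horváth (1993) for the resulting theory. Mason (2001) proved that the supremum in (3) has exponential tails uniformly in $n$. His moment bounds give, for every finite measure $r$ on $[1/n,1-1/n]$,

$$(4)\qquad E\int|D_n|\,dr\le C_\nu\int(nt(1-t))^{1/2-\nu}dr(t).$$

Integrals like this are what his applications to Winsorized sums, the Wasserstein distance and likelihood processes require. Statement (3) fails at $\nu=1/2$, but that failure says nothing about an integral or about a given value of $t$. We shall find how small these quantities can be, over all couplings.

From now on $c$ and $C$ are positive constants, universal unless stated otherwise, which may change from line to line. We write $A\asymp A'$ if $cA'\le A\le CA'$.

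Let $J$ be the integer with $n\le2^J<2n$. A *dyadic interval* is an interval $(k2^{-j},(k+1)2^{-j}]\subset(0,1]$ with $0\le j\le J$. Those with $j=J$ are *cells*. A *selection* $\pi$ chooses one half of each dyadic interval that is not a cell, and *rejects* the other half. Set

$$(5)\qquad \lambda_\pi(t)=1+\#\{\text{rejected halves that contain }t\},\quad 0<t\le1.$$

For example, the *outer selection* chooses right halves within $(1/2,1]$ and left halves otherwise. Apart from $(1/2,1]$, a rejected half containing $t$ then has length at most $t\wedge(1-t)$. Hence for this selection

$$(6)\qquad \lambda_\pi(t)\le C\log\big(2n(t\wedge(1-t))\big),\quad 1/n\le t\le1-1/n.$$

**Theorem 1.2** *For every $n\ge2$ and every selection $\pi$ there is a coupling such that for all $0<t\le1$ and $|\theta|\le c$*

$$(7)\qquad E\exp(\theta D_n(t))\le\exp(C\theta^2\lambda_\pi(t)).$$

In particular, this coupling satisfies

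$$(8)\qquad E\exp\big(c|D_n(t)|/\sqrt{\lambda_\pi(t)}\big)\le C.$$

Our main result is the converse.

**Theorem 1.3** *For every $n\ge2$ and every coupling there is a selection $\pi$ such that*

$$(9)\qquad E|D_n(t)|\ge c\sqrt{\lambda_\pi(t)}\quad\text{for all }1/n\le t\le1-1/n.$$

Thus, however a coupling is built, one of the finitely many couplings of Theorem 1.2 has, up to a constant, no larger mean error at every point of $[1/n,1-1/n]$ simultaneously.

For a finite measure $r$, let $\lambda_r$ be the function (5) of the selection that always chooses the half of larger $r$-measure, the left one in case of a tie.

**Theorem 1.4** *Let $1\le p<\infty$, $n\ge2$, and let $r$ be any finite measure on $[1/n,1-1/n]$. Then, with constants depending only on $p$,*

$$(10)\qquad \inf_{\text{couplings}}E\int|D_n|^p\,dr\asymp\int\lambda_r^{p/2}\,dr.$$

For $p=2$ the right side equals $r((0,1])+\sum r(I')\wedge r(I'')$, the sum being over all pairs of halves $I',I''$. Theorem 1.4 replaces (4) by a two-sided estimate.

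The unbounded factor in (9) is a feature of the mean. It can be removed in probability.

**Theorem 1.5** (i) *For every $n\ge2$ there is a coupling such that for all $0\le t\le1$ and $x\ge2$*

$$(11)\qquad P\{|D_n(t)|>x\}\le\frac{C}{x\sqrt{\log x}}.$$

(ii) *For every coupling and all $2\le x\le n$,*

$$(12)\qquad \int_0^1E\big(|D_n(t)|\wedge x\big)\,dt\ge c\sqrt{\log x}.$$

So $\nu=1/2$ becomes admissible in (3) once the supremum is taken outside the probability. By (12), the right side of (11) cannot be replaced by a function of smaller order. For $0<p<1$, (11) gives $E\int|D_n|^pdr\le C_p\,r((0,1])$ for all $r$ at once, so the restriction $p\ge1$ in Theorem 1.4 is necessary. The transition is located by an integral test.

**Corollary 1.1** *Let $\Psi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\Psi(0)=0$. There exist couplings with $\sup_{n,t}E\Psi(|D_n(t)|)<\infty$ if and only if*

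$$\int_2^\infty\frac{\Psi'(x)}{x\sqrt{\log x}}\,dx<\infty.$$

Tight errors are not peculiar to the empirical process.

**Theorem 1.6** *Let $X$ satisfy $EX=0$, $EX^2=1$ and $EX^2\log(1+|X|)<\infty$. The partial sums $S_n$ of independent copies of $X$ and a standard Wiener process $W$ can be defined on one probability space so that*

$$(13)\qquad \lim_{x\to\infty}\sup_{n\ge1}P\{|S_n-W(n)|>x\}=0.$$

In contrast, $S_n-W(n)=o(\log n)$ almost surely is possible only for normal $X$ (Bártfai (1966), KMT (1975)). The point of (11) and (13) is that a single coupling serves all times. We do not know whether the moment condition in Theorem 1.6 is necessary.

**Remark 1.1** Theorem 1.2 uses the conditional quantile method of KMT. Martingale estimates for their dyadic scheme appear in Rio (1994) and Koltchinskii (1994), and Necir (2026) obtains weighted approximations anchored at a fixed interior point. What we change is the order of splitting, which follows a path decomposition of the tree as in Sleator and Tarjan (1983).

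The closest lower bounds known to us are those of Beck (1985), which grow with $n$ only in dimension at least two, and the third-moment asymptotics of Rio (2011) for a single sum. Our proof combines Lindeberg's method with the complex Riesz product used by Halász (1981) in discrepancy theory.

Comparing laws in total variation along the dyadic tree is familiar from Brown, Carter, Low and Zhang (2004). For the reflection couplings in Section 4 see Lindvall and Rogers (1986) and Bubley, Dyer and Jerrum (1998). The moment condition of Theorem 1.6 is Heyde's (1967) condition for summability of normal approximation errors.

## 2 Some applications

### 2.1 Approximation on a prescribed set

Let $T\subset(0,1]$ and let $I$ be dyadic. Put $s_T(I)=0$ if $I$ misses $T$, and $s_T(I)=1$ if $I$ is a cell meeting $T$. Otherwise let $s',s''$ be the values of $s_T$ on the halves of $I$, and put

$$s_T(I)=s'\vee s''\ \text{ if }s'\ne s'',\qquad s_T(I)=s'+1\ \text{ if }s'=s''.$$

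Then $s(T):=s_T((0,1])$ is the Horton–Strahler number of the dyadic tree of $T$. Apart from normalization and truncation at the cells, it is the splitting number by which Bateman (2009) measures the lacunarity of a set of directions.

**Proposition 2.1.** *For every nonempty $T\subset[1/n,1-1/n]$,*

$$(14)\qquad \inf_{\text{couplings}}\ \sup_{t\in T}E|D_n(t)|\asymp\sqrt{s(T)}.$$

The proof is in Section 3.2. An interval of length $\ell\ge1/n$ has $s(T)\asymp\log(2n\ell)$, whereas $s(T)\le2$ for any subset of $\{2^{-k}:k\ge1\}$. So the answer depends on the arrangement of the points, and not only on their number.

### 2.2 Winsorized sums

Let $Q$ be a left continuous quantile function and let $2/n\le a\le1/4$. Integrals in this subsection are over $[a,1-a)$. Suppose that

$$\sigma^2=\iint(s\wedge t-st)\,dQ(s)\,dQ(t)>0.$$

Up to sign, the standardized sum of the $Q(U_i)$, Winsorized at $Q(a)$ and $Q(1-a)$, is $Z_n(a,Q)=\sigma^{-1}\int\alpha_n\,dQ$. The variable $Z(a,Q)=\sigma^{-1}\int B\,dQ$ is standard normal. Mason (2001) bounds their difference, for all $Q$ on one space, by a quantity of order $(na)^{-1/2+\varepsilon}$. Here is the exact order.

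**Proposition 2.2.** *Put $\eta=\sqrt{\log(na)/(na)}$. For each $n$ there is one coupling such that, for all $a$ and $Q$ as above,*

$$E\exp\big(c|Z_n(a,Q)-Z(a,Q)|/\eta\big)\le C.$$

*For every coupling and every such $a$ there is a $Q$ with $E|Z_n(a,Q)-Z(a,Q)|\ge c\eta$.*

**Proof.** Use the outer selection. By (8) and Jensen's inequality,

$$E\exp\Big(c\int|D_n|\,dQ\Big/\int\sqrt{\lambda_\pi}\,dQ\Big)\le C.$$

By (6), $\sqrt{\lambda_\pi(t)}\le C\sqrt{\log(na)}\,(t(1-t)/a)^{1/4}$ on $[a,1-a)$. Inequality 2.1 of Shorack (1997), quoted as (23) in Mason (2001), gives $\int(t(1-t))^{1/4}dQ\le6a^{-1/4}\sigma$. Hence $\int\sqrt{\lambda_\pi}\,dQ\le C\sqrt n\,\sigma\eta$, which proves the first claim.

For the second, apply (14) with $T=(a,2a)$, and let $dQ$ be the unit mass at a point $t\in T$ where $E|D_n(t)|\ge c\sqrt{\log(na)}$. Then $\sigma^2\le2a$. □

The lower bound concerns a coupling chosen before $Q$. It does not limit the rate of normal approximation for a single Winsorized sum.

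### 2.3 The central limit theorem in $L_p(\mathbb R)$

Let $F$ be a distribution function with quantile function $Q$, and let $F_n$ be the empirical distribution function of a sample from $F$. Define

$$\rho_{n,p}(F)^p=\inf E\int_{\mathbb R}\big|\sqrt n\{F_n(x)-F(x)\}-B(F(x))\big|^pdx,$$

the infimum being over all joint constructions of the sample and $B$. When both processes lie in $L_p(\mathbb R)$, this is the transport distance between their laws. The case $p=1$ underlies the limit theorems of del Barrio, Giné and Matrán (1999).

**Proposition 2.3.** *Let $1\le p\le2$, $n\ge2$, and let $r$ be the restriction of $dQ$ to $[1/n,1-1/n]$. For every $F$, with constants depending only on $p$,*

$$(15)\qquad \rho_{n,p}(F)^p\asymp n^{-p/2}\int\lambda_r^{p/2}dr+\int_{t\wedge(1-t)<1/n}(t(1-t))^{p/2}dQ(t).$$

**Proof.** After enlarging the space we may write the sample as $Q(U_i)$. The integral defining $\rho_{n,p}$ becomes $n^{-p/2}\int_{(0,1)}|D_n|^pdQ$. Theorem 1.4 handles $[1/n,1-1/n]$. Outside this interval every coupling has $E|D_n(t)|^p\asymp(nt(1-t))^{p/2}$, by the second moments of the two processes and Lemma 3.2 below. □

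Suppose $dQ$ has a density that varies by a bounded factor on each interval $(2^{-k-1},2^{-k}]$, $k\ge1$, and on its mirror image. Then $\lambda_r$ may be replaced in (15) by the logarithm in (6), with constants depending also on that factor. The upper bound follows from Lemma 3.4. For the lower bound, note that under the uniform law on a dyadic interval of $2^h$ cells, any $\lambda_\pi$ dominates a binomial $(h,1/2)$ variable.

Thus $\sqrt n\,\rho_{n,1}(F)$ has order $\sqrt{\log n}$ for the uniform law and $(\log n)^{3/2}$ for the exponential law. For the geometric law $P\{X>k\}=2^{-k}$ the order is $\log n$, since choosing all right halves gives $\lambda_\pi\le2$ on the support of $dQ$.

## 3 Proofs of Theorems 1.2, 1.3 and 1.4

We write $D$ for $D_n$, and $\Phi,\varphi$ for the standard normal distribution function and density.

### 3.1 Proof of Theorem 1.2

The following is due to Zubkov and Serov (2013), after Alfers and Dinges (1984).

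**Fact 3.1.** *Let $X$ be binomial $(m,q)$, with $m\ge1$ and $0<q<1$. For $0\le y\le m$ put*

$$h(y)=\operatorname{sgn}(y-mq)\Big\{2y\log\frac y{mq}+2(m-y)\log\frac{m-y}{m(1-q)}\Big\}^{1/2}.$$

*Then $\Phi(h(k))\le P\{X\le k\}\le\Phi(h(k+1))$ for $0\le k\le m-1$.*

Their statement has $(1-q)^m$ and $1-q^m$ in place of $\Phi(h(0))$ and $\Phi(h(m))$. That is stronger, because $\Phi(-z)\le\exp(-z^2/2)$ for $z\ge0$.

**Lemma 3.1.** *Let $Z$ be standard normal and let $X$ be the binomial $(m,q)$ quantile of order $\Phi(Z)$, where $m\ge0$ and $0<q<1$. With $v=mq(1-q)$,*

$$(16)\qquad |X-mq-\sqrt v\,Z|\le1+Z^2.$$

*Moreover, $|\sqrt X-\sqrt{mq}|$ and $|\sqrt{m-X}-\sqrt{m(1-q)}|$ are at most $1+2|Z|$.*

**Proof.** Assume $m\ge1$. The function $h^2$ and its derivative vanish at $mq$. Its second derivative is $2/v(y)$, where $v(y)=y(m-y)/m$ satisfies $|v(y)-v|\le|y-mq|$. With $u=y-mq$, Taylor's formula gives $|u^2-vh(y)^2|\le h(y)^2|u|$. Since $u$ and $h(y)$ have the same sign,

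$$|u-\sqrt v\,h(y)|\le h(y)^2.$$

If $Z=h(y)$ for some $y\in[0,m]$, Fact 3.1 gives $|X-y|\le1$, and (16) follows. If $Z>h(m)$, then $X=m$. In that case $u=m(1-q)$ satisfies $u\le\sqrt v\,Z+Z^2$ and $\sqrt v\,Z\le(v+Z^2)/2\le u+Z^2$. The case $Z<h(0)$ is symmetric.

Finally, $d=|\sqrt X-\sqrt{mq}|$ satisfies $d\,(d\vee\sqrt{mq})\le|X-mq|$. So (16) gives $d^2\le d|Z|+1+Z^2$, whence $d\le1+2|Z|$. The same argument applies to $m-X$. □

*Splitting schemes.* Starting from $(0,1]$, split intervals $I=(a,b]$ at interior multiples $z_I$ of $2^{-J}$, in any deterministic way, until only cells remain. Attach independent standard normal variables $Z_I$ to the intervals that are split. Put

$$q_I=(z_I-a)/|I|,\qquad\sigma_I^2=n|I|q_I(1-q_I).$$

Let $e_I$ be the piecewise linear tent function that equals $1$ at $z_I$ and vanishes off $(a,b)$.

Set $N((0,1])=n$. Recursively, let $N((a,z_I])$ be the binomial $(N(I),q_I)$ quantile of order $\Phi(Z_I)$, and give the remaining count to $(z_I,b]$. Place $N(A)$ independent uniform points in each cell $A$, and label all points in random order. Let $\sqrt nB$ be $\sum_I\sigma_IZ_Ie_I$ plus independent Brownian bridges on the cells, with variance parameter $n$.

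The conditional laws at each split are those of a uniform sample and of a Brownian bridge, so this is a coupling. Its error is

$$(17)\qquad D(t)=\sum_I\xi_Ie_I(t)+R(t),\qquad \xi_I=N((a,z_I])-q_IN(I)-\sigma_IZ_I.$$

Given the cell counts, $R(t)$ is the difference of a centered binomial variable with $N(A)$ trials, where $t\in A$, and an independent centered normal variable of variance at most $1/4$. As $EN(A)\le1$, Hoeffding's lemma gives, for $|\theta|\le1$,

$$(18)\qquad E\exp(\theta R(t))\le E\exp\big(\theta^2(N(A)+1)/8\big)\le\exp(C\theta^2).$$

Put $Y_I=\sqrt{N(I)}-\sqrt{n|I|}$, so that $EY_I^2\le1$. By (16),

$$\xi_I=\xi_I'+\sqrt{q_I(1-q_I)}\,Y_IZ_I,\qquad|\xi_I'|\le1+Z_I^2.$$

Both terms are centered given the earlier splits. Hence $E\xi_I^2\le C$, and the Cauchy–Schwarz inequality gives, for $|\theta|\le c$,

$$(19)\qquad E\{\exp(\theta\xi_I)\mid\text{earlier splits}\}\le\exp\big(C\theta^2(1+Y_I^2)\big).$$

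*The scheme for $\pi$.* Call a dyadic interval *initial* if it is $(0,1]$ or a rejected half. Let $K$ be initial and not a cell. Follow the chosen halves from $K$ down to a cell, and let $z$ be the midpoint of that cell's parent. The cell and the halves rejected on the way partition $K$ into *pieces*. On each side of $z$, the lengths of the pieces are powers of two that decrease strictly toward $z$.

Split $K$ at $z$. If the pieces on the left are $(a_0,a_1],\dots,(a_l,z]$, split $(a_i,z]$ at $a_{i+1}$ for $i=0,\dots,l-1$. Treat the right side symmetrically. Every piece that is not a cell is initial, and we repeat the procedure in it. Since each piece is longer than the total of those between it and $z$,

$$(20)\qquad z-a_{i+1}\le(z-a_i)/2.$$

Fix $t$. Suppose that $t$ lies in the piece of $K$ with left endpoint $a_k$; the right side is symmetric. For $i<k$, (20) gives

$$e_{(a_i,z]}(t)=\frac{z-t}{z-a_{i+1}}\le2^{i+1-k}.$$

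The only other tents of this stage that can be nonzero at $t$ belong to $K$ and $(a_k,z]$. So the tents of this stage sum to at most $4$ at $t$.

Let $I_1\supset I_2\supset\cdots$ be all the split intervals containing $t$. Index $Z,Y,\xi$ accordingly, and put $c_k=e_{I_k}(t)$. As $t$ lies in $\lambda_\pi(t)$ initial intervals,

$$(21)\qquad 0\le c_k\le1,\qquad\sum_kc_k\le4\lambda_\pi(t).$$

Any four consecutive $I_k$ include two initial intervals or two consecutive intervals as in (20). Hence $|I_{k+3}|\le|I_k|/2$. By Lemma 3.1,

$$|Y_{k+1}|\le(|I_{k+1}|/|I_k|)^{1/2}|Y_k|+1+2|Z_k|,\qquad Y_1=0.$$

Iterating, and using the Cauchy–Schwarz inequality, we get $Y_k^2\le C\sum_{j<k}2^{-(k-j)/6}(1+Z_j^2)$. In view of (21), there are constants $0\le b_j\le C$ with $\sum b_j\le C\lambda_\pi(t)$ such that

$$V:=\sum_kc_k^2(1+Y_k^2)\le\sum_jb_j(1+Z_j^2).$$

By (19), $E\exp(2\theta\sum c_k\xi_k-4C\theta^2V)\le1$ for small $|\theta|$. The $Z_j$ are independent, so for small $|\theta|$

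$$E\exp\Big(\theta\sum_kc_k\xi_k\Big)\le\{E\exp(4C\theta^2V)\}^{1/2}\le\exp(C'\theta^2\lambda_\pi(t)).$$

Together with (17), (18) and one more use of the Cauchy–Schwarz inequality, this proves (7). □

### 3.2 Proofs of Proposition 2.1 and Theorem 1.3

**Lemma 3.2.** *Let $0<t<1$ and $\sigma^2=nt(1-t)$. In every coupling, $P\{|D(t)|\ge(1\wedge\sigma)/8\}\ge1/2$.*

**Proof.** The variable $\sqrt n\alpha_n(t)$ lies in $\mathbb Z-nt$. The density $f$ of $\sqrt nB(t)$ is unimodal, so $\sum_kf(y+k)\le1+1/\sigma$ for every $y$. Hence $\sqrt nB(t)$ is within $\eta$ of that lattice with probability at most $2\eta(1+1/\sigma)$. □

A *Cantor configuration of depth $m$* consists of intervals $H_v\subset(0,1]$, indexed by the words $v$ of length $0\le|v|\le m$ in the signs $\pm$, and of points $t_\varepsilon\in H_\varepsilon$ for $|\varepsilon|=m$. We require $|H_\emptyset|\le1/8$ and, for $|v|<m$:

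* $|H_v|\ge1/n$;
* $H_{v-}$ and $H_{v+}$ lie in $H_v$, in this order, at distance at least $|H_v|/2$.

**Lemma 3.3.** *There is a universal $m_0\ge1$ such that for every coupling and every Cantor configuration of depth $m\ge m_0$,*

$$(22)\qquad E\min\Big\{2^{-m}\sum_\varepsilon|D(t_\varepsilon)|,\ \sqrt{n|H_\emptyset|}\Big\}\ge c\sqrt m.$$

**Proof.** We construct a Lipschitz functional whose means under the two processes are far apart.

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent symmetric signs, with expectation denoted by $E_\varepsilon$. For $1\le j\le m$ put $v_j=(\varepsilon_1,\dots,\varepsilon_{j-1})$ and $\sigma_j=(n|H_{v_j}|)^{1/2}$. Then

$$(23)\qquad \sigma_{j+1}\le\sigma_j/\sqrt2,\qquad1\le\sigma_j\le\sqrt n.$$

For a real function $f$ define

$$x_j(f)=2\sigma_j^{-1}E_\varepsilon\{\varepsilon_jf(t_\varepsilon)\mid v_j\},\qquad\|f\|=E_\varepsilon|f(t_\varepsilon)|.$$

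Thus $\sigma_jx_j(f)$ is the average of $f$ over the configuration points in $H_{v_j+}$ minus its average over those in $H_{v_j-}$. Let $\gamma=\delta/\sqrt m$, where $0<\delta\le1$ will be fixed below. With $i=\sqrt{-1}$, put

$$\Pi_j(x)=\prod_{k<j}(1+i\gamma\varepsilon_k\cos x_k),\qquad F_j(x)=\sigma_j\Pi_j(x)\sin x_j,$$

$$\Lambda(f)=E_\varepsilon\sum_{j=1}^mF_j(x(f)).$$

For $j\le m+1$ we have $|\Pi_j|\le2$, and each partial derivative of $\Pi_j$ of positive order is bounded by $2\gamma$. In particular $|\Lambda|\le7\sigma_1$. For fixed $f$, the products $\Pi_j(x(f))$ form a martingale in the signs, with mean one. Therefore

$$(24)\qquad E_\varepsilon|\Pi_j(x(f))-1|^2\le(1+\gamma^2)^m-1\le2\delta^2.$$

*Step 1. The Lipschitz bound.* Differentiate $\Lambda$ at $f$ in the direction $g$. Since $\Pi_j\cos x_j$ is a function of $v_j$, differentiation of the sines contributes

$$2E_\varepsilon\Big\{g(t_\varepsilon)\sum_j\varepsilon_j\Pi_j\cos x_j\Big\}=2E_\varepsilon\Big\{g(t_\varepsilon)\frac{\Pi_{m+1}-1}{i\gamma}\Big\}.$$

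This has modulus at most $6\|g\|/\gamma$. By (23), differentiation of the products contributes at most

$$2\gamma\sum_kE_\varepsilon\Big\{|x_k(g)|\sum_{j>k}\sigma_j\Big\}\le12\gamma m\|g\|.$$

Combining these with the bound on $|\Lambda|$, we obtain

$$(25)\qquad |\Lambda(f)-\Lambda(f')|\le C\delta^{-1}\sqrt m\,\min\{\|f-f'\|,\sigma_1\}.$$

*Step 2. Moments of one summand.* Let $\zeta_l(t)=1\{U_l\le t\}-t$, and let $B_1,\dots,B_n$ be Brownian bridges independent of each other and of the sample. Then $\sqrt n\alpha_n=\sum\zeta_l$, and $\sqrt nB$ has the law of $\sum B_l$.

Fix the signs, and put $y_k=x_k(\zeta_l)$ and $y_k'=x_k(B_l)$. These two vectors are centered and have the same covariance matrix. Moreover $\sigma_ky_k=\phi_k(U_l)-E\phi_k(U_l)$, where $0\le\phi_k\le1$, $\phi_k$ vanishes off $H_{v_k}$, and $\phi_k=1$ between $H_{v_k-}$ and $H_{v_k+}$. With $h=|H_{v_k}|\le1/8$, it follows that

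$$E(\sigma_ky_k)^3\ge\tfrac h2\big(\tfrac78\big)^3-h^3\ge\tfrac h4,\qquad E|\sigma_ky_k|^p\le2^ph\quad(p=3,4).$$

Therefore $a_k:=n\sigma_kEy_k^3$ lies in $[1/4,8]$. Also $Ey_k^2\le1/n$, so $E(y_k')^4\le3/n^2\le3/(n\sigma_k^2)$. Minkowski's inequality and (23) now give

$$(26)\qquad E\Big(\sum_{k\le j}|y_k|\Big)^3\le\frac C{n\sigma_j},\qquad E\Big(\sum_{k\le j}(|y_k|+|y_k'|)\Big)^4\le\frac C{n\sigma_j^2}.$$

*Step 3. Replacing the summands.* Put $f_l=\sum_{k<l}\zeta_k+\sum_{k>l}B_k$, and expand $F_j$ about $x=x(f_l)$ to third order. The fourth derivatives of $F_j$ are bounded by $2\sigma_j$. The third derivatives are bounded by $2\gamma\sigma_j$, except for $\partial_j^3F_j=-\sigma_j\Pi_j\cos x_j$. The third moments of $y'$ vanish. By independence and (26),

$$EF_j(x+y')-EF_j(x+y)=\frac{a_j}{6n}E\{\Pi_j(x)\cos x_j\}+O\Big(\frac\gamma n+\frac1{n\sigma_j}\Big),$$

with a universal implied constant.

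Since $Ex_j(f_l)^2\le1$, we have $E\cos x_j\ge1/2$. Averaging over the signs and using (24), we find

$$\operatorname{Re}E_\varepsilon\big[a_jE\{\Pi_j(x)\cos x_j\}\big]\ge\tfrac18-12\delta.$$

Now sum over $l$ and $j$. The sum over $l$ telescopes, and $\sum_j1/\sigma_j\le C$ by (23). Hence

$$\operatorname{Re}\{E\Lambda(\sqrt nB)-E\Lambda(\sqrt n\alpha_n)\}\ge\frac m{48}-C\delta m-C.$$

For a small universal $\delta$ and $m\ge m_0$, this is at least $m/100$. The left side does not depend on the coupling, so (25) yields (22). □

**Proof of Proposition 2.1.** For the upper bound, always choose a half with the larger value of $s_T$. If $I$ meets $T$, its rejected half has value at most $s_T(I)-1$. Hence $\lambda_\pi\le s(T)$ on $T$, and (8) applies.

For the lower bound, Lemma 3.2 allows us to assume that $m=\lfloor(s(T)-4)/2\rfloor\ge m_0$. By Lemma 3.3 it suffices to find a Cantor configuration of depth $m$ with points in $T$.

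Some half of any $I$ that is not a cell has value at least $s_T(I)-1$. So there is a dyadic interval $I_\emptyset$ of length $1/8$ with $s_T(I_\emptyset)\ge2m+1$. Note also that if $s_T(I)\ge k+1\ge2$, then $I$ contains a dyadic interval whose halves both have value $k$. Indeed, take a minimal subinterval of value at least $k+1$.

Suppose that $|v|<m$ and $s_T(I_v)\ge k+2$, where $k=2(m-|v|)-1$. Applying the last observation twice, we find disjoint dyadic intervals $K',K''\subset I_v$, with $K'$ on the left, whose four halves all have value $k$. Let $I_{v-}$ be the left half of $K'$, let $I_{v+}$ be the right half of $K''$, and let $H_v$ be the smallest interval containing both.

The gap between $I_{v-}$ and $I_{v+}$ contains the other two halves, so its length is at least $|H_v|/2$. Also $|H_v|\ge4\cdot2^{-J}\ge1/n$. Continue recursively. For $|v|=m$, take $H_v=I_v$ and any $t_v\in T\cap I_v$. □

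We can now complete the proof of Theorem 1.3. Fix a coupling and put $w(t)=(E|D(t)|)^2$. By Lemma 3.2, $w\ge c_0>0$ on $[1/n,1-1/n]$. For $k\ge0$ let

$$T_k=\{t\in[1/n,1-1/n]:w(t)\le c_02^k\}.$$

Proposition 2.1 gives $s(T_k)\le C2^k$. If a dyadic interval $I$ meets $[1/n,1-1/n]$, let $k(I)$ be the least $k$ for which $I$ meets $T_k$. Let $\pi$ choose a half of $I$ with the larger value of $s_{T_{k(I)}}$. Elsewhere choose arbitrarily.

Given $t\in[1/n,1-1/n]$, let $k$ be least with $t\in T_k$, and descend through the dyadic intervals containing $t$. The numbers $k(I)$ are nondecreasing and at most $k$. While $k(I)=l$, the positive integer $s_{T_l}(I)$ does not increase, and it drops at each passage to a rejected half. At most $s(T_l)$ such passages therefore start from intervals with $k(I)=l$. Thus

$$\lambda_\pi(t)\le1+\sum_{l\le k}s(T_l)\le C2^k\le C'w(t).\qquad\Box$$

### 3.3 Proof of Theorem 1.4

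The upper bound follows from (8). The lower bound follows from Jensen's inequality, Theorem 1.3 and the next lemma.

**Lemma 3.4.** *For every finite measure $r$ on $(0,1]$, every selection $\pi$ and every $p>0$,*

$$\int\lambda_r^{p/2}dr\le C_p\int\lambda_\pi^{p/2}dr.$$

**Proof.** Normalize $r$, and descend through the dyadic intervals containing a random point $t$ with law $r$. Let $M$ count those at which the two selections differ. At each of them, $t$ falls in the half rejected by $\pi$ with conditional probability at least $1/2$. Let $S$ count the times it does so. Then $S\le\lambda_\pi(t)$ and $\lambda_r(t)\le\lambda_\pi(t)+M$.

Successive conditioning gives $E\{(4/3)^M2^{-S}\}\le1$. Hence $L=(M\log\frac43-S\log2)^+$ satisfies $P\{L>x\}\le e^{-x}$. Since $M\le3S+4L$, we have $\lambda_r(t)\le4\lambda_\pi(t)+4L$. The lemma follows because $\lambda_\pi\ge1$. □

## 4 Proofs of Theorems 1.5 and 1.6

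### 4.1 Proofs of Theorem 1.5 and Corollary 1.1

*Part (i).* We cancel a small fraction of the accumulated error at each scale by shifting the Gaussian coefficients, and then restore their law by reflection.

Construct the sample as in Section 3.1, now splitting each dyadic interval at its midpoint. Say that $I$ has *height* $j$ if $|I|=2^{j-J}$. For such $I$ we have $\sigma_I^2\asymp2^j$. Put $\theta_j=1\wedge(4/j)$.

Define $\widetilde D(0)=\widetilde D(1)=0$. For $I=(a,b]$ of height $j\ge1$, working downward, set

$$\mu_I=\tfrac12\{\widetilde D(a)+\widetilde D(b)\},\qquad\widetilde D(z_I)=(1-\theta_j)\mu_I+\xi_I,\qquad d_I=\theta_j\mu_I/\sigma_I.$$

Extend $\widetilde D$ linearly across cells. Then $\widetilde D=\sum(\xi_I-\sigma_Id_I)e_I$, so at the endpoints of cells

$$(27)\qquad \sqrt n\alpha_n-\widetilde D=\sum_I\sigma_I(Z_I+d_I)e_I.$$

Let $w_j$ be the average of $E\widetilde D^2$ over the right endpoints of the intervals of height $j$. The average of $E\mu_I^2$ over these intervals is at most $w_j$. Since $\xi_I$ is conditionally centered and $E\xi_I^2\le C$,

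$$w_{j-1}\le\tfrac12\{1+(1-\theta_j)^2\}w_j+C\le(1-\theta_j/2)w_j+C,\qquad w_J=0.$$

Downward induction gives $w_j\le C(j+1)$. Consequently, averaged over the intervals of height $j\ge1$,

$$(28)\qquad E(|d_I|+d_I^2)\le C2^{-j/2}j^{-1/2}.$$

Using independent extra randomization for each $I$, put

$$Z_I^*=Z_I+d_I\ \text{ with probability }\ 1\wedge\frac{\varphi(Z_I+d_I)}{\varphi(Z_I)},\qquad Z_I^*=-Z_I\ \text{ otherwise}.$$

The shift $d_I$ is determined at greater heights. Given all variables at those heights, $Z_I^*$ has density

$$\varphi(y)\wedge\varphi(y-d_I)+\{\varphi(y)-\varphi(y-d_I)\}^+=\varphi(y),$$

and the $Z_I^*$ of the same height are conditionally independent. So all the $Z_I^*$ are independent standard normal variables. Build $B$ from them in place of the $Z_I$. By (27),

$$(29)\qquad D=\widetilde D+R+\sum_I\Delta_Ie_I,\qquad\Delta_I=\sigma_I(Z_I+d_I-Z_I^*),$$

where $R$ satisfies (18).

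Given $Z_I$ and $d_I$, reflection has probability at most $|d_IZ_I|+d_I^2/2$, and it gives $\Delta_I=\sigma_I(2Z_I+d_I)$. Let $u$ be an independent uniform point, and write $\Delta_j$ for $\Delta_I$ when $I$ is the interval of height $j$ containing $u$. Then (28) yields

$$P\{\Delta_j\ne0\}\le C2^{-j/2}j^{-1/2},\qquad E\Delta_j^2\le C2^{j/2}j^{-1/2}.$$

Take $k=\lceil2\log_2x\rceil$. The probability that $\Delta_j\ne0$ for some $j>k$ is at most $C/(x\sqrt k)$. Since $E\widetilde D(u)^2\le w_0\le C$, Minkowski's inequality gives

$$E\Big(|\widetilde D(u)|+|R(u)|+\sum_{j\le k}|\Delta_j|\Big)^2\le Cx/\sqrt k.$$

By (29) and Chebyshev's inequality, $P\{|D(u)|>x/2\}\le C/(x\sqrt{\log x})$.

Finally, extend $\alpha_n$ and $B$ periodically. Replace $U_l$ by $U_l-u$ modulo $1$, and $B(t)$ by $B(u+t)-B(u)$. This is again a coupling, with error $D(u+t)-D(u)$. Both $u$ and $u+t$ are uniform modulo $1$ and independent of $D$, so (11) follows for every $t$.

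*Part (ii).* For $x$ below any fixed constant, apply Lemma 3.2 on $[1/4,3/4]$. Otherwise let $m$ be largest with $4^m\le x/8$; we may assume $m\ge m_0$. For $0<s<1/2$, form a Cantor configuration from $(s,s+4^m/n]$ by removing middle halves $m$ times and taking right endpoints. Since

$$\min\Big\{2^{-m}\sum_\varepsilon|D(t_\varepsilon)|,\ 2^m\Big\}\le2^{-m}\sum_\varepsilon\big(|D(t_\varepsilon)|\wedge4^m\big),$$

integrating (22) over $s$ gives (12). □

**Proof of Corollary 1.1.** Sufficiency follows from (11) and the identity $E\Psi(|D|)=\int_0^\infty\Psi'(x)P\{|D|>x\}dx$.

For necessity, put $g(x)=\int_0^1P\{|D(t)|>x\}dt$. By (12),

$$\int_0^yg(x)\,dx\ge c\int_2^y\frac{dx}{x\sqrt{\log x}},\qquad2\le y\le n.$$

On $(0,n)$, the nonnegative nonincreasing function $\Psi'$ is a mixture of indicators of intervals $(0,y)$. Therefore

$$\sup_tE\Psi(|D(t)|)\ge\int_0^n\Psi'(x)g(x)\,dx\ge c\int_2^n\frac{\Psi'(x)}{x\sqrt{\log x}}\,dx.$$

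Let $n\to\infty$. □

### 4.2 Proof of Theorem 1.6

Constants may now depend on the law of $X$. Let $\phi$ be its characteristic function, and put

$$\omega(v)=E\{X^2(1\wedge|vX|)\},\qquad\omega_k=\omega(2^{-k/2}).$$

The moment condition gives $\sum\omega_k<\infty$. Also $\omega(uv)\le(1+|u|)\omega(v)$, and $|v|\le C\omega(v)$ for $|v|\le1$.

Choose $0<v_0\le1$ so that $|\phi(v)|\le\exp(-v^2/4)$ for $|v|\le v_0$. Let $V$ have density proportional to $x^{-4}\sin^4(v_0x/4)$. It has finite variance, and its characteristic function $\kappa$ vanishes off $[-v_0,v_0]$.

**Lemma 4.1.** *Let $L=2^k$ and let $V$ be independent of $S_L$. The total variation distance $\delta_k$ between the laws of $S_L+V$ and $W(L)$ is at most $C\omega_k$.*

**Proof.** We may assume $L\ge4$. Put $\psi(v)=\exp(-v^2/2)$. Since $|\phi''(v)+1|\le2\omega(v)$, we have for $|v|\le v_0$

$$|\phi(v)-\psi(v)|\le Cv^2\omega(v),\qquad|\phi'(v)-\psi'(v)|\le C|v|\omega(v).$$

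With $v=u/\sqrt L$ in this range and $l\in\{L-1,L\}$, it follows that

$$|\phi(v)^l-\psi(v)^l|\le Cu^2\omega(v)\exp(-u^2/8).$$

As $\kappa'$ is bounded, the function $g(u)=\phi(u/\sqrt L)^L\kappa(u/\sqrt L)-\psi(u)$ satisfies

$$|g(u)|+|g'(u)|\le C\omega_k(1+|u|)^4\exp(-u^2/8).$$

This also holds for $|u|>v_0\sqrt L$, where $g=-\psi$ and $1\le C\omega_k|u|$.

Now $g$ is the Fourier transform of the difference $f$ of the two densities, after scaling by $\sqrt L$. By the Cauchy–Schwarz inequality and Plancherel's identity, $\|f\|_1\le C(\|g\|_2+\|g'\|_2)\le C\omega_k$. □

**Lemma 4.2.** *Let $A$ be a real random variable and $Y$ a Wiener path on $[0,L]$, defined on one space. On an extension of the space there is a Wiener path $Y^*$ such that $Y^*=Y$ on $\{A=Y(L)\}$, and $P\{A\ne Y^*(L)\}$ equals the total variation distance between the laws of $A$ and $Y(L)$.*

**Proof.** Let $H=\{A\ne Y(L)\}$, and assume $P(H)>0$. The measures $P\{A\in\cdot\,,H\}$ and $P\{Y(L)\in\cdot\,,H\}$ have the same difference as the two full laws. On $H$, couple $A$ maximally with a new endpoint having the conditional law of $Y(L)$ given $H$. Then draw $Y^*$ from the conditional law of $Y$ given $H$ and that endpoint. □

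A *block of order $k$* consists of a walk $(S_j)_{j\le L}$ with $L=2^k$, a copy of $V$ independent of the walk, and a Wiener path $W$ on $[0,L]$, such that

$$P\{S_L+V\ne W(L)\}=\delta_k.$$

The block *succeeds* if $S_L+V=W(L)$. Lemma 4.2 provides a block of order $0$.

Given a block of order $k$, take independent copies $(S',V',W')$ and $(S'',V'',W'')$. Concatenate the walks to form $S$. Let $\tau$ be the first time that $W''$ hits $V'/2$, or infinity if it does not. Put $\widetilde W=W'$ on $[0,L]$ and

$$\widetilde W(L+s)=W'(L)+W''(s)-2W''(s\wedge\tau),\qquad0\le s\le L.$$

By the reflection principle, $\widetilde W$ is a Wiener path, and $P\{\tau>s\}\le Cs^{-1/2}$ for $0<s\le L$. If the first copy succeeds and $\tau\le j\le L$, then

$$(30)\qquad S_{L+j}-\widetilde W(L+j)=S_j''-W''(j).$$

In particular,

$$P\{S_{2L}+V''\ne\widetilde W(2L)\}\le2\delta_k+CL^{-1/2}\le C\omega_k.$$

Lemma 4.2 now gives a block $(S,V'',W)$ of order $k+1$ with $P\{W\ne\widetilde W\}\le C\omega_k$.

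Fix $x\ge1$, and let $p_k(j)=P\{|S_j-W(j)|>x\}$ in the block of order $k$. Chebyshev's inequality always gives $p_k(j)\le4j/x^2$. For $1\le j\le L=2^k$ we also have

$$(31)\qquad p_{k+1}(j)\le p_k(j)+C\omega_k,$$

$$(32)\qquad p_{k+1}(L+j)\le p_k(j)+C\omega_k+Cj^{-1/2},$$

$$(33)\qquad p_{k+1}(L+j)\le C\omega_k+Cj/x^2.$$

Here (31) is immediate and (32) follows from (30). For (33), observe that when the first copy succeeds,

$$S_{L+j}-\widetilde W(L+j)=S_j''-V'-\{\widetilde W(L+j)-\widetilde W(L)\},$$

and the right side has second moment at most $Cj$.

Let $2^K\le x<2^{K+1}$. If the time index is at most $2^K$, use Chebyshev's bound. Otherwise lower the order repeatedly by (31) or (32), except that we stop and use (33) whenever (32) would produce a time $j\le2^K$. Each use of (32) at least halves the time, and only orders at least $K$ occur. Hence, for all $k$ and $j\le2^k$,

$$(34)\qquad p_k(j)\le C\sum_{l\ge K}\omega_l+C2^{-K/2}+C2^K/x^2.$$

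The right side tends to zero as $x\to\infty$.

Continue the walk and the Wiener path of each block independently for all time. Their joint laws on $\mathbb R^{\mathbb N}\times C[0,\infty)$ have fixed marginals, so they have a weak limit point. The events $\{|S_j-W(j)|>x\}$ are open, so (34) holds for the limit. This proves (13). □
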